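# Distribution-Free Learning Guarantees with Optimal Rates for Window-Based Deep Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Deep Canonical Correlation Analysis (DCCA) trained on $N_0$ windows of $n$ observations each, as used for in-situ process monitoring. Song et al. (2025) bound the gap between the expected test loss and the population optimum by terms of order $n^{-1/2}$ and $N_0^{-1/2}$, assuming bounded features and well-conditioned windows. We improve both rates and remove these assumptions. The new bound is of order $\kappa/n+(d+\log(1/\delta))/N_0$, where $\kappa$ is a fourth moment of the whitened features and $d$ is an entropy of the model class. It holds for ordinary training if the moment is bounded over the class, and for a penalized version if it is bounded at one optimal model. A version under second moments alone is also proved, and ReLU networks with unbounded weights are covered. We show that the penalized rule is minimax optimal up to universal constants, whereas ordinary training can incur an error of order $\sqrt{pd/N_0}$ with $p$ features. The analysis rests on a concentration inequality for sample canonical correlations that holds for every distribution.

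*Keywords:* Deep canonical correlation analysis, Oracle inequality, Leverage, In-situ process monitoring.

## 1 Introduction

Many quality characteristics of a manufactured part, such as its internal porosity, can be measured only after production. Process signals such as emission spectra are available immediately. Song et al. (2025) connect the two through DCCA (Andrew et al., 2013). Two networks are trained so that their features have a large total canonical correlation on windows of in-control data, and this correlation then serves as a monitoring score. A guarantee for the method should show that the score stays high on new in-control windows.

Their main result (Theorem 3 there) bounds the gap between the best population correlation and the expected score of the trained networks by

$$
\xi_0^*(\delta/2)+4L_H\mathcal R_{N_0}+\sqrt{2p^2\log(2/\delta)/N_0}. \tag{1}
$$

Here $\xi_0^*=O(n^{-1/2})$, $\mathcal R_{N_0}$ is a Rademacher complexity, and $L_H$ is a Lipschitz constant of the score. With $M=nN_0$ observations in total, (1) is at best of order $M^{-1/4}$. Moreover, $L_H$ is obtained by bounding the singular values of every window's feature matrices away from zero. For $p\ge2$, independent sampling cannot ensure this: with positive probability, all $n$ feature vectors fall near one point of their support.

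Finite-sample theory is available for linear CCA (Gao et al., 2019) and kernel CCA (Hardoon and Shawe-Taylor, 2009; Ullah and Arora, 2023), where the whole sample is whitened at once. For DCCA, Wang et al. (2016) study the error of mini-batch estimates. Han et al. (2026) prove subspace recovery for fixed sub-Gaussian encoders and leave aside uniform generalization for trained ones. A bias of order $1/n$ is familiar from asymptotic expansions (Lawley, 1959; Dai et al., 2026). The closest recent bound in form is that of Li et al. (2026), who obtain the analogue of $1/n+N_0^{-1/2}$ for a supervised contrastive loss with bounded networks. General results for nonlinear statistics (Maurer and Pontil, 2019) need each observation to have uniformly small influence. The DCCA score lacks this property, since one observation can change it by a constant however large the window is.

Our starting point is that the influence of an observation is controlled by its leverages, and the leverages in a window sum to at most $2p$. The sum of squared leverages therefore acts as an observable variance proxy. It also turns out to obey the same bound as the loss of correlation due to a finite window. The variance can thus be absorbed into the window term, which leaves an estimation error of order $1/N_0$.

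Several of the tools are borrowed. Leave-one-out arguments with leverages appear in distribution-free regression (Forster and Warmuth, 2002). We use the entropy method with its self-bounding and decoupling steps (Boucheron et al., 2013), and symmetrization with a negative offset (Liang et al., 2015). Penalizing a variance proxy follows Maurer and Pontil (2009).

Section 2 describes the setting and the two training rules. Section 3 states the guarantees, of which Theorem 3 is the main one. Section 4 gives matching lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Problem Formulation

Let $(x,y)\sim\mathcal P_0$ be a process signal and its quality measurement. Each $\theta$ in an index set $\Theta$ defines features $u=f_\theta(x)$ and $v=g_\theta(y)$ in $\mathbb R^p$. The training data are $nN_0$ independent observations, divided into $N_0$ disjoint windows of size $n$.

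We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator, Frobenius and trace norms. Negative powers of a singular matrix are taken on its range. The letter $C$ denotes a universal constant, and $\delta\in(0,1)$. Suprema are assumed measurable.

### 2.2 Deep Canonical Correlation Analysis

For a window, let $U,V\in\mathbb R^{n\times p}$ have the features as rows, and let $P,Q$ be the orthogonal projections onto their column spaces. The *leverages* of observation $i$ are $h_i=P_{ii}$ and $\ell_i=Q_{ii}$, both in $[0,1]$. Define

$$
H=\|PQ\|_*\in[0,p],\qquad T=\sum_{i=1}^n(h_i^2+\ell_i^2)\in[0,2p].
$$

Then $H=\|(U^\top U)^{-1/2}U^\top V(V^\top V)^{-1/2}\|_*$ is the score $H_{n,p}$ of Song et al., extended to singular windows. Let $\hat H(\theta),\hat T(\theta)$ be the averages over the training windows, and $\bar H(\theta),\bar T(\theta)$ the expectations on a fresh window.

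Let $\Theta_2$, assumed nonempty, be the set of $\theta$ with square-integrable features. For $\theta\in\Theta_2$, put $\Sigma_{11}=\mathbb Euu^\top$, $\Sigma_{12}=\mathbb Euv^\top$, $\Sigma_{22}=\mathbb Evv^\top$ and

$$
\rho(\theta)=\|\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}\|_*,\qquad \rho^*=\sup_{\Theta_2}\rho .
$$

The quantity bounded in (1) is the value at the trained model of

$$
\mathcal E(\theta)=\rho^*-\bar H(\theta).
$$

In the notation of Song et al., this is $\mathbb E[\mathcal L(f_\theta)]-\inf\mathbb E[\mathcal L^*]$.

**Remark 1 (Centering).** Append the constant $1$ to both feature vectors. The resulting $H$ and $\rho$ exceed their mean-centered counterparts by exactly one, because the constants split off orthogonally from both spans. Theorems 1–3 therefore also hold for centered scores, with the error terms computed from the augmented features. So does Theorem 4, with its hypotheses imposed on those features.

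### 2.3 DCCA-based Offline Model Training

We consider the rule of Song et al. and a penalized rule with no tuning parameter:

$$
\hat\theta\in\arg\max_\Theta\hat H,\qquad \tilde\theta\in\arg\max_\Theta\,(\hat H-\hat T).
$$

For approximate maximizers, the optimization error is simply added to the upper bounds.

Two quantities enter the guarantees. The first describes the tails of the whitened features. For $\theta\in\Theta_2$, let

$$
w=u^\top\Sigma_{11}^{-1}u+v^\top\Sigma_{22}^{-1}v,\qquad \Lambda_n(\theta)=\mathbb E\big[w\min(1,w/n)\big].
$$

Since $\mathbb Ew\le2p$, dominated convergence gives $\Lambda_n(\theta)\to0$. Also

$$
\Lambda_n(\theta)\le n^{1-q}\,\mathbb Ew^q\qquad(1\le q\le2). \tag{2}
$$

The second describes the class. Given a list of $2nN_0$ observations, call $\Theta_0\subset\Theta$ a *cover* if each $\theta\in\Theta$ has a $\theta_0\in\Theta_0$ whose values of $H$ and $T$ are within $1/N_0$ of its own on every window of $n$ entries from the list. Let $d$ be the least number such that every list has a cover of size at most $e^d$, and set

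$$
\Delta=\frac{d+\log(4/\delta)}{N_0}.
$$

The entropy $d$ does not depend on $\mathcal P_0$, and $d\le\log|\Theta|$. Proposition 1 bounds it for neural networks.

## 3 Theoretical Guarantees

As in Song et al., we treat the finite number of windows and the finite window size separately, and then combine them. The first result needs no condition on the distribution.

**Theorem 1.** *Fix $\gamma\in(0,1]$. For every $\mathcal P_0$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

$$
|\hat H(\theta)-\bar H(\theta)|\le\gamma\min\{\hat T(\theta),\bar T(\theta)\}+\frac{C\Delta}{\gamma},\qquad \hat T(\theta)\le2\bar T(\theta)+C\Delta .
$$

Although $H$ ranges over $[0,p]$, no factor $p$ multiplies $\Delta$. The next result bounds the window error and the variance proxy by the same quantity.

**Theorem 2.** *For every $n\ge1$ and $\theta\in\Theta_2$,*

$$
\bar H(\theta)\ge\rho(\theta)-7\Lambda_n(\theta),\qquad \bar T(\theta)\le20\Lambda_n(\theta).
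$$

The first inequality is one-sided, which is all that a bound on $\mathcal E$ requires. In the other direction the bias can be of order $n^{-1/2}$, as it is for independent features.

To combine the two results, define

$$
A_n=\inf_{\theta\in\Theta_2}\{\rho^*-\rho(\theta)+67\Lambda_n(\theta)\}.
$$

This tends to zero for every fixed distribution and class. It is at most $67\Lambda_n(\theta^*)$ for any maximizer $\theta^*$ of $\rho$.

**Theorem 3 (Main result).** *For every $\mathcal P_0$ and all $n,p,N_0$, each of the following holds with probability at least $1-\delta$:*

$$
\begin{aligned}
\text{(a)}\quad&\mathcal E(\hat\theta)\le A_n+\min\{\hat T(\hat\theta),\bar T(\hat\theta)\}+C\Delta,\\
\text{(b)}\quad&\mathcal E(\hat\theta)\le A_n+C\sqrt{p\Delta},\\
\text{(c)}\quad&\mathcal E(\tilde\theta)\le A_n+C\Delta .
\end{aligned}
$$

*In particular, with probability at least $1-\delta$, the bound*

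$$
\mathcal E\le C\left(\frac{\kappa}{n}+\frac{d+\log(4/\delta)}{N_0}\right) \tag{3}
$$

*holds for $\hat\theta$ if $\Theta=\Theta_2$ and $\mathbb Ew^2\le\kappa$ for all $\theta$. It holds for $\tilde\theta$ if $\mathbb Ew^2\le\kappa$ for one maximizer of $\rho$.*

For comparison, the hypotheses behind (1) include

$$
\|u\|^2,\|v\|^2\le B,\qquad \Sigma_{11},\Sigma_{22}\succeq\lambda I\qquad\text{for all }\theta. \tag{4}
$$

These give $w\le2B/\lambda$, so we may take $\kappa=4pB/\lambda$. The window term in (1) is at least of order $pB/(\lambda\sqrt n)$. For the same estimator, (3) replaces it by $pB/(\lambda n)$, and replaces $p\sqrt{\log(2/\delta)/N_0}$ by $\log(4/\delta)/N_0$. Choosing $n\asymp\sqrt{\kappa M/d}$ gives the rate $\sqrt{\kappa d/M}$ at fixed confidence, in place of $M^{-1/4}$.

The entropy $d$ is not obviously small for networks, because $H$ is discontinuous in the weights wherever a window loses rank. A parameter count nevertheless suffices.

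**Proposition 1.** *Let $f_\theta,g_\theta$ be feed-forward ReLU networks of fixed architecture and depth at most $L$, with $R$ units and $W$ parameters in total. Weights may be shared, and $\Theta\subset\mathbb R^W$ is arbitrary. Then, with no bound on weights or inputs,*

$$
d\le C\,W(L+p)\log(2nN_0LR).
$$

For other classes, such as very wide norm-constrained networks, Rademacher complexity may be the better measure. Under (4) we improve (1) in those terms as well. Write $z_\theta=(u,v)$ and

$$
\mathcal R_m=\mathbb E\sup_\theta\frac1m\sum_{i=1}^m\langle\varepsilon_i,z_\theta(x_i,y_i)\rangle,
$$

where the $\varepsilon_i$ are independent and uniform on $\{\pm1\}^{2p}$.

**Theorem 4.** *Under (4), there is a constant $C'$ depending only on $p,B,\lambda$ such that, with probability at least $1-\delta$,*

$$
\mathcal E(\hat\theta)\le C'\left(\frac1n+\mathcal R_{nN_0}+\sqrt{\frac{\log(2n/\delta)}{nN_0}}\right).
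$$

Here the complexity is evaluated at the number of observations rather than the number of windows.

Finally, Song et al. consider the extended risk $-\bar H+\beta\bar H_1$, where $\beta\in[0,1]$ and $\bar H_1$ is the expected score when abnormal signals are paired with independent normal quality data. Their Theorem 4 uses $N_1$ abnormal training windows and a separability assumption, which implies $\rho(\theta^\circ)\ge cp$ for some $\theta^\circ$. For centered scores, the abnormal windows and all terms in $N_1$ can be dropped.

**Corollary 1.** *Use centered scores, let $n\ge2$, and suppose $\rho(\theta^\circ)\ge cp$. With probability at least $1-\delta$, for every law of the abnormal signals,*

$$
-\bar H(\tilde\theta)+\beta\bar H_1(\tilde\theta)\le-cp+67\Lambda_n(\theta^\circ)+C\Delta+\beta\sqrt{p^3/(n-1)} .
$$

## 4 Worst-Case Study

We now show that Theorem 3 is sharp. A *problem* consists of a law $\mathcal P_0$ and a class. A *rule* knows the class, sees the training data and returns an element of $\Theta$. Let $\mathfrak P(\Lambda,k)$ be the set of problems in which $\log|\Theta|\le3k$ and some maximizer $\theta^*$ of $\rho$ has $\Lambda_n(\theta^*)\le\Lambda$. The constructions use mean-zero features and the score of Section 2.2.

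**Theorem 5.** *Let $k$ be an integer with $1\le k\le pN_0$.*

*(a) If $12p^2/n\le\Lambda\le p$, then for every rule there is a problem in $\mathfrak P(\Lambda,k)$ on which*

$$
\mathbb E\,\mathcal E\ge\frac1{131}\left(\Lambda+\frac k{N_0}\right).
$$

*(b) For every sufficiently large $n$, there is a problem in $\mathfrak P(12p^2/n,k)$ on which, with probability at least $1/2$,*

$$
\mathcal E(\hat\theta)\ge\frac1{12}\sqrt{\frac{pk}{N_0}} .
$$

Integrating the tail in Theorem 3(c) gives $\mathbb E\,\mathcal E(\tilde\theta)\le C(\Lambda+k/N_0)$ on $\mathfrak P(\Lambda,k)$. Thus $\Lambda+k/N_0$ is the minimax rate, up to universal constants, and $\tilde\theta$ attains it without knowing $\Lambda$. Part (b) shows that Theorem 3(b) is sharp and that ordinary training does not attain this rate.

For $n\ge12p$, the range of $\Lambda$ in (a) covers every order that full-rank features can have. Indeed, Jensen's inequality gives $2p\ge\Lambda_n\ge\mathbb E[w^2/(w+n)]\ge4p^2/(2p+n)$.

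## 5 Conclusion

The learning guarantee for window-based DCCA needs neither bounded features nor well-conditioned windows. Under a fourth moment its error terms decay as $1/n$ and $d/N_0$. With a leverage penalty, the moment is needed at only one optimal model, and the resulting rate is minimax optimal.

Like (1), these results concern the expected score on new, correctly paired windows. They do not cover the optimization algorithm or the nearest-neighbor pairing that Song et al. use online. The constants are too large to be informative at the window sizes of their experiments, and we have not tested the penalty on data. Whether the term $Wp$ in Proposition 1 can be removed from the resulting guarantee for networks is left open.

## Appendix A. Proofs of Theoretical Results

### A.1 Stability and Concentration of $H$

A superscript $(i)$ means that row $i$ of both $U$ and $V$ is replaced by zero.

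**Lemma A.1.** *For all $U,V$ and $i$,*

$$
|H-H^{(i)}|\le\tfrac32(h_i+\ell_i),\qquad |T-T^{(i)}|\le2(h_i+\ell_i).
$$

*Proof.* Let the columns of $X$ and $Y$ be orthonormal bases of the column spaces of $U$ and $V$. Let $a^\top,b^\top$ be their $i$th rows, so that $\|a\|^2=h_i$ and $\|b\|^2=\ell_i$. Zeroing these rows gives matrices with polar decompositions

$$
X_0=X_1D_a,\quad Y_0=Y_1D_b,\qquad D_a=(I-aa^\top)^{1/2},\quad D_b=(I-bb^\top)^{1/2}.
$$

Here $X_1,Y_1$ are partial isometries with $X_1X_1^\top=P^{(i)}$ and $Y_1Y_1^\top=Q^{(i)}$. Put $F=X_1^\top Y_1$. Then $\|F\|\le1$, $H^{(i)}=\|F\|_*$ and $H=\|X^\top Y\|_*$, while

$$
X^\top Y-F=(D_a-I)FD_b+F(D_b-I)+ab^\top .
$$

We have $\|D_a-I\|_*=1-\sqrt{1-h_i}\le h_i$, and similarly $\|D_b-I\|_*\le\ell_i$. Hence $|H-H^{(i)}|\le h_i+\ell_i+\sqrt{h_i\ell_i}$, which gives the first claim.

Next, $X_0X_0^\top=X_1D_a^2X_1^\top\preceq P^{(i)}$, so $h_j^{(i)}\ge h_j$ for $j\ne i$. The rank does not increase, so $\sum_{j\ne i}(h_j^{(i)}-h_j)\le h_i$. Since $t^2$ is increasing and $2$-Lipschitz on $[0,1]$, the change in $\sum_jh_j^2$ lies in $[-h_i^2,2h_i]$. The same argument applies to the $\ell_j$. ∎

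**Lemma A.2.** *Let the observations in a window be independent, not necessarily identically distributed. If $Z=aH+bT$ for real $a,b$ with $s=|a|+|b|\le1/16$, then*

$$
\log\mathbb Ee^{Z}\le\mathbb EZ+32s^2\,\mathbb ET .
$$

*Proof.* For $t\in(0,1]$, let $\psi(t)=\log\mathbb Ee^{tZ}$, and let $\mathbb E_t$ be expectation under the density $e^{tZ-\psi(t)}$. The relative entropy of this law with respect to the original one is $K_t=t\psi'(t)-\psi(t)$. Since $(\psi/t)'=K_t/t^2$,

$$
\psi(1)-\mathbb EZ=\int_0^1K_t\,t^{-2}\,dt. \tag{5}
$$

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). For a function $Z$ of independent variables, and any $Z_i$ not depending on the $i$th variable, it states that

$$
K_t\le\sum_i\mathbb E_t\,\phi\big(t(Z_i-Z)\big),\qquad\phi(x)=e^x-x-1 .
$$

Take $Z_i=Z^{(i)}$. Lemma A.1 gives $|Z-Z^{(i)}|\le2s(h_i+\ell_i)\le1$, and $\phi(x)\le x^2$ on $[-1,1]$. Therefore

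$$
K_t\le8s^2t^2\,\mathbb E_tT. \tag{6}
$$

First take $Z=T/16$. Then (6) reads $K_t\le t^2\psi'(t)/2$, so (5) gives $\psi(1)-\mathbb ET/16\le\psi(1)/2$. That is, $\log\mathbb Ee^{T/16}\le\mathbb ET/8$.

For general $Z$, the variational inequality for relative entropy now gives

$$
\mathbb E_tT\le16\big(K_t+\log\mathbb Ee^{T/16}\big)\le16K_t+2\,\mathbb ET .
$$

Substitute this in (6). Since $128s^2\le1/2$, we obtain $K_t\le32s^2t^2\,\mathbb ET$, and (5) finishes the proof. ∎

### A.2 Proof of Theorem 1

Write $N=N_0$. Fix $Y\in\{H,-H,T,-T\}$ and $\eta\in(0,1/2]$, and set

$$
\Xi=\sup_\theta\big[\hat Y-\bar Y-\eta(\hat T+\bar T)\big],\qquad t=\eta/144 .
$$

We claim that

$$
\mathbb Ee^{tN\Xi}\le e^{d+3t}. \tag{7}
$$

Let primes refer to an independent copy of the training data. By Jensen's inequality,

$$
\mathbb Ee^{tN\Xi}\le\mathbb E\sup_\theta\exp\Big(tN\big[\hat Y-\hat Y'-\eta(\hat T+\hat T')\big]\Big).
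$$

Exchange each individual observation with its copy, independently with probability $1/2$. This preserves the joint law. Condition on the list of $2nN$ observations, and let $\mathbb E_\sigma$ denote expectation over the exchanges. Passing to a cover of size at most $e^d$ changes the bracket by at most $(2+2\eta)/N\le3/N$. It therefore suffices to show that the exponential has $\mathbb E_\sigma$-mean at most one for each fixed $\theta$.

The two samples have the same conditional law. By Cauchy–Schwarz, this mean is at most

$$
\Big(\mathbb E_\sigma e^{2tN(\hat Y-\eta\hat T)}\;\mathbb E_\sigma e^{2tN(-\hat Y-\eta\hat T)}\Big)^{1/2}.
$$

The observations of the first sample are conditionally independent. Both factors thus split over windows, and Lemma A.2 applies with $s\le2t(1+\eta)\le3t\le1/16$. The means of $Y$ cancel between the two factors. If $T_j$ denotes $T$ on window $j$, the logarithm of the last display is at most

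$$
\sum_{j=1}^N(288t^2-2t\eta)\,\mathbb E_\sigma T_j=0 .
$$

This proves (7). By Markov's inequality and $1/N\le\Delta$, with probability at least $1-\delta/4$,

$$
\Xi\le3/N+144\Delta/\eta\le146\Delta/\eta .
$$

Taking $Y=\pm T$ and $\eta=1/3$ gives $\hat T\le2\bar T+657\Delta$ and $\bar T\le2\hat T+657\Delta$. Hence $\hat T+\bar T\le3\min(\hat T,\bar T)+657\Delta$. Taking $Y=\pm H$ and $\eta=\gamma/3$ then gives

$$
|\hat H-\bar H|\le\gamma\min(\hat T,\bar T)+219\gamma\Delta+438\Delta/\gamma .
$$

A union bound over the four events proves the theorem with $C=657$. ∎

**Remark A.1 (Reused observations).** Suppose $\hat H$ and $\hat T$ are averaged over any data-independent collection of partitions of the sample into windows. The corresponding $\Xi$ is at most the average of those for the individual partitions, so (7) persists by convexity, as in Hoeffding (1963). Theorems 1 and 3 therefore also cover reshuffled windows and the average over all $n$-subsets.

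### A.3 Proof of Theorem 2

Restrict $u,v$ to the ranges of $\Sigma_{11},\Sigma_{22}$ and whiten them. This leaves $H$, $T$, $\rho$ and $w$ unchanged almost surely. Now $z=(u,v)$ satisfies $\|z\|^2=w$, and $S=\mathbb Ezz^\top\preceq2I$ has identity diagonal blocks. Put

$$
a=n^{-1}\mathbb E[w^2\mathbf 1\{w\le n\}],\qquad b=\mathbb E[w\mathbf 1\{w>n\}].
$$

Then $\Lambda_n=a+b$ and $n\,\mathbb P(w>n)\le b$.

Replace by zero all rows with $w_i>n$, and mark the resulting quantities with a tilde. Let $\tilde S=n^{-1}\sum_i\tilde z_i\tilde z_i^\top$ and $E=\tilde S-S$. Then $\mathbb EE=-\Omega$, where $\Omega=\mathbb E[zz^\top\mathbf 1\{w>n\}]$ satisfies $0\preceq\Omega\preceq2I$ and $\operatorname{tr}\Omega=b$. The bias–variance decomposition gives

$$
\mathbb E\|E\|_F^2\le a+\|\Omega\|_F^2\le a+2b. \tag{8}
$$

Let $e_1,e_2,e_3$ be the Frobenius norms of the blocks $E_{11},E_{22},E_{12}$.

*The bound on $\bar T$.* With $\hat S_{11}=U^\top U/n$, we have $h_i=u_i^\top\hat S_{11}^{-1}u_i/n$. Split $h_i=h_i'+h_i''$ according to whether the eigenvalues of $\hat S_{11}$ are at least $1/2$ or below $1/2$. Then $h_i'\le\min(1,2\|u_i\|^2/n)$.

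Also $h_i''\le1$, and $\sum_ih_i''$ is at most the number of eigenvalues below $1/2$. Since $\hat S_{11}\succeq I+E_{11}$, that number is at most $4e_1^2$. Splitting $\ell_i$ in the same way gives

$$
T\le2\sum_i(h_i'^2+\ell_i'^2)+8\|E\|_F^2 .
$$

Each summand is at most $4w_i^2/n^2$ if $w_i\le n$, and at most $2$ otherwise. By (8), $\bar T\le8a+4b+8(a+2b)\le20\Lambda_n$.

*The bound on $\bar H$.* If either whitened vector has dimension zero, then $\rho=0$ and there is nothing to prove. Otherwise, rotate $u,v$ to canonical coordinates and discard the surplus coordinates of the longer vector. This preserves $\rho$ and increases neither $H$ nor $\Lambda_n$. We may thus assume from the start that $S_{12}=D$ is square, diagonal and nonnegative, with $\operatorname{tr}D=\rho$ and $\|D\|\le1$.

For $j=1,2$, let $G_j=2(I+\tilde S_{jj})^{-1}$. Since $4x\le(1+x)^2$, the matrices $X=n^{-1/2}\tilde UG_1$ and $Y=n^{-1/2}\tilde VG_2$ are contractions. Therefore

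$$
\tilde H=\|\tilde P\tilde Q\|_*\ge\operatorname{tr}(X^\top\tilde P\tilde QY)=\operatorname{tr}\big(G_1(D+E_{12})G_2\big).
$$

The matrix $G_j$ commutes with $E_{jj}$, and

$$
0\prec G_j\preceq2I,\qquad G_j-I=-\tfrac12G_jE_{jj}=-\tfrac12E_{jj}+\tfrac14G_jE_{jj}^2 .
$$

It follows that $\|G_j-I\|_F\le e_j$, that $G_j-I\succeq-\frac12E_{jj}$, and that $\|G_2G_1-I\|_F\le2e_1+e_2$. Expanding around $G_j=I$, we obtain

$$
\begin{aligned}
\operatorname{tr}(G_1DG_2)&\ge\rho-\tfrac12\operatorname{tr}\big(D(E_{11}+E_{22})\big)-e_1e_2,\\
\operatorname{tr}(G_1E_{12}G_2)&\ge\operatorname{tr}E_{12}-e_3(2e_1+e_2).
\end{aligned}
$$

Thus every window, singular or not, satisfies

$$
\tilde H\ge\rho+\operatorname{tr}E_{12}-\tfrac12\operatorname{tr}\big(D(E_{11}+E_{22})\big)-\tfrac32\|E\|_F^2 .
$$

Now $\mathbb EE_{jj}\preceq0$, and $\mathbb E\operatorname{tr}E_{12}\ge-b/2$ because $u^\top v\le w/2$. By Lemma A.1, zeroing one row changes $H$ by at most $3$, so $\mathbb E|H-\tilde H|\le3b$. Together with (8), this gives

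$$
\bar H\ge\rho-\tfrac b2-\tfrac32(a+2b)-3b\ge\rho-7\Lambda_n .\qquad∎
$$

### A.4 Proof of Theorem 3

Work on the event of Theorem 1, with its constant $C$, and let $\theta\in\Theta_2$. Since $\hat H(\hat\theta)\ge\hat H(\theta)$,

$$
\bar H(\hat\theta)\ge\bar H(\theta)-\gamma\bar T(\theta)-\gamma\min\{\hat T(\hat\theta),\bar T(\hat\theta)\}-2C\Delta/\gamma .
$$

By Theorem 2, $\bar H(\theta)-\gamma\bar T(\theta)\ge\rho(\theta)-27\Lambda_n(\theta)$. Taking $\gamma=1$ and optimizing over $\theta$ proves (a).

If $\Delta\le p$, take $\gamma=\sqrt{\Delta/p}$ and use $T\le2p$ to obtain (b). If $\Delta>p$, then (b) follows from $\mathcal E\le p$.

For (c), take $\gamma=1$. Then

$$
\begin{aligned}
\bar H(\tilde\theta)&\ge\hat H(\tilde\theta)-\hat T(\tilde\theta)-C\Delta\ \ge\ \hat H(\theta)-\hat T(\theta)-C\Delta\\
&\ge\bar H(\theta)-3\bar T(\theta)-3C\Delta\ \ge\ \rho(\theta)-67\Lambda_n(\theta)-3C\Delta .
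\end{aligned}
$$

Finally, (3) follows from (a), (c) and (2) with $q=2$. For $\hat\theta$ we also use $\bar T(\hat\theta)\le20\kappa/n$, which comes from Theorem 2. ∎

### A.5 Proof of Proposition 1

We use the following consequence of Warren's theorem (see Goldberg and Jerrum, 1995). Any $r\ge1$ polynomials of degree at most $q\ge1$ in $W$ real variables take at most $(8eqr)^W$ sign vectors in $\{-,0,+\}^r$.

Fix a list of $m=2nN_0$ observations. Following Bartlett et al. (2019), partition $\mathbb R^W$ layer by layer according to the signs of the pre-activations. On each current cell these are at most $mR$ polynomials of degree at most $L$. We obtain at most $(8eLmR)^{WL}$ cells, on each of which all features $u_j,v_j$, $j\le m$, are polynomials in $\theta$ of degree at most $L$.

We now refine each cell. For $I\subset\{1,\dots,m\}$ with $1\le|I|\le p$, let $U_I$ have rows $u_i^\top$, $i\in I$. For $j\le m$ and $i\in I$, define

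$$
D_I=\det(U_IU_I^\top),\qquad F_{I,j,i}=\big(\operatorname{adj}(U_IU_I^\top)\,U_Iu_j\big)_i .
$$

Let $K=4pm$. Record the signs of all $D_I$ and all $F_{I,j,i}-tD_I$ with $t\in K^{-1}\mathbb Z\cap[-1,1]$, and do the same for $v$. These are at most $20p^2m^{p+2}$ polynomials of degree at most $2pL$. The logarithm of the number of refined cells is therefore at most $CW(L+p)\log(mLR)$. It remains to show that one point from each refined cell meeting $\Theta$ gives a cover.

Take $\theta,\theta'$ in the same refined cell, and any window, with feature matrices $U,U'$. The same sets of rows are linearly independent in both, so they have the same rank $r$. If $r=0$, then $P=P'=0$.

Otherwise we use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Choose $r$ rows $I$ of the window that maximize $D_I(\theta)$. Then $U=\Gamma U_I$ and $U'=\Gamma'U_I'$, where $\Gamma_{ji}$ and $\Gamma'_{ji}$ are the values of $F_{I,j,i}/D_I$ at $\theta$ and $\theta'$. Replacing row $i$ of $U_I$ by $u_j^\top$ multiplies $D_I$ by $\Gamma_{ji}^2$, so $|\Gamma_{ji}|\le1$. The recorded signs then give $|\Gamma_{ji}-\Gamma'_{ji}|\le1/K$.

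The matrices $\Gamma,\Gamma'$ have the column spaces of $U,U'$. Each contains an $r\times r$ identity submatrix, so their pseudoinverses have norm at most one. Consequently

$$
\|(I-P')P\|_*=\|(I-P')(\Gamma-\Gamma')\Gamma^+\|_*\le\sqrt p\,\|\Gamma-\Gamma'\|_F\le p\sqrt n/K ,
$$

and the same holds with $P,P'$ exchanged. Since $P-P'=(I-P')P-P'(I-P)$, we get $\|P-P'\|_*\le2p\sqrt n/K$, and likewise for $Q$. The trace norm dominates the sum of the absolute diagonal entries. Hence

$$
\max\{|H-H'|,|T-T'|\}\le2\big(\|P-P'\|_*+\|Q-Q'\|_*\big)\le8p\sqrt n/K\le1/N_0 .\qquad∎
$$

### A.6 Proof of Theorem 4

In this proof, $C'$ and all Lipschitz constants depend only on $p,B,\lambda$, and matrices carry the Frobenius norm. We use the vector contraction inequality of Maurer (2016). For $A$-Lipschitz real functions $\Psi_j$ on a Euclidean space, independent signs $\sigma_j$, and vectors $\varepsilon_j$ of independent signs,

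$$
\mathbb E\sup_\theta\sum_j\sigma_j\Psi_j(a_j(\theta))\le\sqrt2A\,\mathbb E\sup_\theta\sum_j\langle\varepsilon_j,a_j(\theta)\rangle. \tag{9}
$$

Let $\mathcal K$ be the set of positive semidefinite $2p\times2p$ matrices of trace at most $2B$. On $\mathcal K$, define $\Phi(S)=\|S_{11}^{-1/2}S_{12}S_{22}^{-1/2}\|_*\in[0,p]$, and let $\mu(S)$ be the smallest eigenvalue of the two diagonal blocks. Being the norm of a smooth map, $\Phi$ is Lipschitz on the compact convex set $\{S\in\mathcal K:\mu(S)\ge\lambda/4\}$. Put

$$
\chi=\min\{1,(4\mu/\lambda-1)_+\},\qquad\Phi_-=\chi\Phi,\qquad\Phi_+=\chi\Phi+(1-\chi)p .
$$

Then $\Phi_-\le\Phi\le\Phi_+$, and $\Phi_\pm$ are Lipschitz on $\mathcal K$. Extend them to Lipschitz functions on all matrices.

Let $\hat S_j(\theta)$ be the average of $z_\theta z_\theta^\top$ over window $j$. Let $S(\theta)$ be its mean, and put $E_j(\theta)=\hat S_j(\theta)-S(\theta)$. Chebyshev's inequality gives

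$$
\mathbb E(\Phi_+-\Phi_-)(\hat S_j)\le p\,\mathbb P(\|E_j\|_F>\lambda/2)\le16pB^2/(\lambda^2n).
$$

Take a $1/n$-net $\mathcal G$ of $\mathcal K$ with $\log|\mathcal G|\le C'\log(2n)$. Replacing $S(\theta)$ by a nearest net point shows that

$$
\sup_\theta|\hat H-\bar H|\le\frac{C'}n+\max_{\Psi\in\{\Phi_+,-\Phi_-\},\,G\in\mathcal G}\Xi_{\Psi,G},
$$

where

$$
\Xi_{\Psi,G}=\sup_\theta\frac1{N_0}\sum_j\big[\Psi(G+E_j(\theta))-\mathbb E\Psi(G+E_j(\theta))\big].
$$

Symmetrize over windows and apply (9), with independent sign matrices $M_j$. Then, conditionally on the $M_j$, symmetrize over the individual observations $z_{ji}$. This gives

$$
\mathbb E\,\Xi_{\Psi,G}\le\frac{C'}{N_0}\mathbb E\sup_\theta\sum_j\langle M_j,E_j(\theta)\rangle\le\frac{2C'}{nN_0}\mathbb E\sup_\theta\sum_{j,i}\sigma_{ji}\,z_{ji}^\top M_jz_{ji}.
$$

The map $z\mapsto z^\top M_jz$ is $4p\sqrt{2B}$-Lipschitz on $\{\|z\|^2\le2B\}$. A second use of (9) yields $\mathbb E\,\Xi_{\Psi,G}\le C'\mathcal R_{nN_0}$.

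Changing one observation changes $\Xi_{\Psi,G}$ by at most $C'/(nN_0)$. The bounded differences inequality and a union bound over $\Psi$ and $G$ now bound $\sup_\theta|\hat H-\bar H|$ by the expression in the theorem. Finally, Theorem 2 gives

$$
\mathcal E(\hat\theta)\le\frac{28pB}{\lambda n}+2\sup_\theta|\hat H-\bar H| .\qquad∎
$$

### A.7 Proof of Corollary 1

Fix $\theta$, and let $P,Q$ project onto the centered column spaces. Under a product law, applying an independent uniform permutation matrix $\Pi$ to the rows of $V$ preserves the law of the window. The matrix $\mathbb E_\Pi\Pi Q\Pi^\top$ is permutation invariant and annihilates the constant vector $\mathbf 1$. It therefore equals $\frac{\operatorname{tr}Q}{n-1}(I-\mathbf 1\mathbf 1^\top/n)$.

Thus $\mathbb E\|PQ\|_F^2=\mathbb E\operatorname{tr}(PQ)\le p^2/(n-1)$. Since $PQ$ has rank at most $p$, we get $\bar H_1(\theta)\le\sqrt{p^3/(n-1)}$ for every $\theta$. Combining this with Theorem 3(c) proves the claim. ∎

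### A.8 Proof of Theorem 5

In each construction both views consist of all the listed random variables. Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\mathbb R^p$, and let $\mathbf e_0=0$.

*Part (a), the window term.* Put $\pi=6p/(n\Lambda)\le1/(2p)$. Let $J$ equal each $j\in\{1,\dots,p\}$ with probability $\pi$, and $0$ otherwise. Independently, let $\varepsilon$ be a uniform sign and $\xi$ a uniform bit. The class has the single element $u=\varepsilon\mathbf e_J$, $v=\xi u$. Then $\rho=p/\sqrt2$ and $w\le3/\pi$, so $\Lambda_n\le6p/(n\pi)=\Lambda$.

Let $m_j$ count the observations in the window with $J=j$. Let $t_j$ be their average value of $\xi$, with $t_j=0$ if $m_j=0$. All sample moment matrices are diagonal, and $H=\sum_{j=1}^p\sqrt{t_j}$. For $t\in[0,1]$,

$$
\sqrt{2t}=1+(t-\tfrac12)-(\sqrt t-2^{-1/2})^2\le1+(t-\tfrac12)-\tfrac13(t-\tfrac12)^2 .
$$

Given $m_j\ge1$, the variable $t_j$ has mean $1/2$ and variance $1/(4m_j)$. Hence $\mathbb E[2^{-1/2}-\sqrt{t_j}\mid m_j]\ge1/(17(m_j+1))$, and this also holds when $m_j=0$. By Jensen's inequality and $\Lambda\le p$,

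$$
\mathcal E\ge\frac p{17(n\pi+1)}\ge\frac\Lambda{119}. \tag{10}
$$

*Part (a), the estimation term.* We adapt the unseen-points argument of Ehrenfeucht et al. (1989). Note that $k\le nN_0$. Let $J$ equal each $j\in\{1,\dots,k\}$ with probability $1/(2nN_0)$, and $0$ otherwise. Let $\zeta\sim N(0,I_p)$ be independent of $J$. For an unknown $\sigma\in\{\pm1\}^k$, an observation is $(J,\sigma_J,\zeta)$.

Let $\Theta=\{\pm1\}^k$, with the convention $\sigma_0=\theta_0=1$. Model $\theta$ outputs $(\zeta,\zeta)$ if $\theta_J=\sigma_J$, and $(K\zeta,0)$ otherwise, where $K$ is large. Then $\rho(\sigma)=p$ and $\Lambda_n(\sigma)\le4p(p+2)/n\le\Lambda$.

Suppose $\theta$ and $\sigma$ differ in $r$ coordinates. The number $b$ of mismatched rows in a window is binomial with mean $\nu=r/(2N_0)\le p/2$. Almost surely, their vectors $\zeta$ span a space of dimension $\min(p,b)$.

The matrix $V$ vanishes on these rows. Hence $\|QUc\|/\|Uc\|\to0$ as $K\to\infty$, uniformly over unit vectors $c$ in that span. At least $\min(p,b)$ singular values of $Q$ restricted to the column space of $U$ thus tend to zero, so $\limsup_KH\le p-\min(p,b)$.

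For integers $b\ge0$ we have $\min(p,b)\ge b-b(b-1)/(2p)$. Fatou's lemma gives

$$
\liminf_{K\to\infty}\mathcal E(\theta)\ge\nu-\frac{\nu^2}{2p}\ge\frac{3r}{8N_0}.
$$

There are finitely many pairs $(\theta,\sigma)$, so we can fix $K$ such that $\mathcal E(\theta)\ge r/(3N_0)$ for all of them.

Now draw $\sigma$ uniformly. Each $j\in\{1,\dots,k\}$ is absent from the training data with probability at least $1/2$. In that case any rule gets $\sigma_j$ wrong with probability $1/2$. Thus $\mathbb Er\ge k/4$, and some $\sigma$ has $\mathbb E\,\mathcal E\ge k/(12N_0)$. The larger of this bound and (10) is at least $(\Lambda+k/N_0)/131$.

*Part (b).* Put $\alpha=\sqrt{pk/(32N_0)}<p$. The class has $11^k+1$ models, each reading its own independent component of the observation.

Model $0$ has jointly Gaussian features with all canonical correlations equal to $1/2+\alpha/(2p)$. Thus $\rho(0)=(p+\alpha)/2$ and $\Lambda_n(0)\le4p(p+2)/n\le12p^2/n$. Each other model is an independent copy of

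$$
u=\varepsilon K^{\tau}\mathbf e_J,\qquad v=\varepsilon'\xi K^{\tau}\mathbf e_J .
$$

Here $J$ is uniform on $\{1,\dots,p\}$, $\tau$ is uniform on $[0,1]$, $\varepsilon,\varepsilon'$ are uniform signs, $\xi$ is a uniform bit, and all are independent. These models have $\rho=0$, so the problem belongs to $\mathfrak P(12p^2/n,k)$.

For such a model, $H$ is a sum over the occupied values of $J$. As $K\to\infty$, each summand tends almost surely to the bit $\xi$ of the observation with the largest $\tau$ in its group. All groups are occupied with probability tending to one as $n\to\infty$. We can therefore choose $K=K_n$ so that $H$ converges in law to $\mathrm{Bin}(p,1/2)$.

For these $11^k$ models, it follows that $\bar H\to p/2$ and that the variables $N_0\hat H$ converge jointly to independent $\mathrm{Bin}(pN_0,1/2)$ variables. Also $\hat H(0)\to(p+\alpha)/2$ in probability, by the law of large numbers.

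By the Paley–Zygmund inequality and symmetry, a sum of $m$ uniform signs is at least $\sqrt m/2$ with probability at least $3/32>1/11$. Split $pN_0$ signs into $k$ groups, each of size at least $pN_0/(2k)$, and require this event in every group. This shows that

$$
\mathbb P\big(\mathrm{Bin}(pN_0,\tfrac12)\ge N_0(p/2+\alpha)\big)\ge11^{-k}.
$$

At least one of $11^k$ independent copies therefore reaches this level with probability at least $1-1/e$. For all large $n$, it follows that $\hat\theta\ne0$ with probability at least $1/2$. Every model other than $0$ has $\mathcal E\to\alpha/2=\sqrt{pk/(128N_0)}$, which exceeds $\frac1{12}\sqrt{pk/N_0}$. ∎
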